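# Homogeneous on which scale? Sharp minimax rates for the average treatment effect with discrete adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ observations and a confounder taking $d$ values, the average treatment effect can be estimated consistently when $d=o(n\log n)$. If the cell effects are equal, $d=o(n^2)$ suffices. Equality of effects depends on the scale of measurement, and we determine what remains of this gain when the scale is different or unknown.

A known restriction on each cell's propensity and outcome means improves the unrestricted minimax rate if and only if it makes the cell effect a linear function of four observable moments. A common odds ratio other than one gives no improvement, even when its value is known. If the effect is an unknown affine function of the control mean, with slope at most $\sigma\le1/2$ in absolute value, the minimax mean-squared error has order

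$$
\frac1n+\min\Big\{1,\frac d{n^2}\Big\}+\min\Big\{\sigma^2,\ \frac{\sigma^{4/3}d^{4/3}(n\wedge d)^{1/3}}{n^2}\Big\}.
$$

A common risk difference and a common risk ratio each permit $o(n^2)$ cells, but knowing only that one of the two holds permits exactly $o(n^{5/4})$ cells. Finally, one estimator covers all linear restrictions with bounded coefficients up to $d=o(n^{7/6})$. It is minimax already when the effect is affine in the propensity score.

## 1 Introduction

Adjustment for a discrete confounder is difficult when few cells contain both treated and control observations. Zeng et al. [2024] and CausalSmith [2026] show that effect homogeneity removes much of this difficulty. If the difference of outcome means is the same in every cell, any treated–control collision estimates it. The number of cells can then grow almost quadratically in the sample size. CausalSmith [2026] measures departures from this case by a radius, the largest distance between a cell effect and the average effect.

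An investigator who believes that a treatment acts in the same way everywhere need not believe that it acts additively. It may multiply risks or odds, and the correct scale is often disputed. A radius treats these possibilities as arbitrary heterogeneity, although each is as restrictive as a common difference. This raises two questions. Which forms of homogeneity break the $n\log n$ barrier? What does it cost not to know which form holds?

We answer the first question for every restriction imposed cell by cell on the propensity and the two outcome means. Either the restriction identifies the average effect without the confounder, or it leaves the unrestricted minimax rate unchanged. We call restrictions of the first kind *linear*.

The second question leads to new rates. Learning a common difference requires pairs of observations from a cell. Learning how the effect varies with the control mean requires triples. Learning an arbitrary linear restriction requires quadruples, and nothing beyond quadruples. Triples and quadruples give the consistency thresholds $n^{5/4}$ and $n^{7/6}$.

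Two candidate scales already incur the full cost of triples. At $d=n$, the mean-squared error is $O(n^{-1})$ under a common risk difference and also under a common risk ratio. Over the union of these models, the minimax error has order $n^{-1/3}$.

**Theorem map.** Theorem 1 gives the upper bounds. Theorem 2 is the lower bound for a nonlinear restriction, and Theorem 3 is the lower bound for a pair of linear restrictions. Theorem 4 combines them into sharp rates. Corollary 1 treats the choice between differences and ratios. Corollary 2 shows that no finite list of restrictions has a consistency threshold strictly between $n\log n$ and $n^{7/6}$. Proofs are in the appendices.

## 2 Related work

The closest papers are Zeng et al. [2024] and CausalSmith [2026]. For binary outcomes, the first proves the unrestricted lower bound $n^{-1}+d^2/(n\log n)^2$ and the rate $n^{-1}+d/n^2$ under a common difference. Tan and Syrgkanis [2026] report a matching unrestricted upper bound. CausalSmith [2026] treats real outcomes and bounds the risk at each radius. We use its model and three of its results, stated in Section 3.

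At $d=n$ and a fixed positive radius, the minimax risk in that model has order $1/\log^2n$. The rate $n^{-1/3}$ therefore cannot follow from a radius bound alone. Kwon and Sun [2025] also bound the size of heterogeneity, in a fixed-design regression. Our restrictions concern its form.

Breslow [1981] and Greenland and Robins [1985] study estimation of a common effect parameter from sparse tables on a given scale. Poole et al. [2015] and Colnet et al. [2023] discuss the choice of scale. Effects that vary with baseline risk appear in McIntosh [1996], and effects that vary with the propensity appear in Xie et al. [2012]. We know of no large-alphabet minimax rates for these two models. That a union of models can be harder than each member is known for linear functionals in Gaussian noise [Cai and Low, 2004].

Three ideas in the proofs come from earlier work.

- Using an independent replicate as an instrument is classical; see, for example, Angrist and Krueger [1995].
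- The Chebyshev moment matching in Theorem 2 follows the approach of Wu and Yang [2019] and Zeng et al. [2024].
- Hiding rare informative cells behind heavier uninformative ones follows Diakonikolas and Kane [2016] and Canonne et al. [2018].

Our fourth-order benchmark is the square of the sparse-regime radius for testing conditional independence in Canonne et al. [2018]. Their construction separates a null from an unrestricted alternative. Here both hypotheses must obey exact effect restrictions, and their average effects must differ. Lemma 4 supplies such hypotheses.

## 3 Setup and assumptions

Fix $\epsilon\in(0,1/2)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\epsilon$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean.

**Definition 1 (Model and risk).** We observe $n$ independent copies of $O=(X,A,Y)\in\{1,\dots,d\}\times\{0,1\}\times\mathbb R$. Write

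$$
p_k=P(X=k),\quad \pi_k=P(A=1\mid X=k),\quad \mu_{ak}=E[Y\mid A=a,X=k],\quad \tau_k=\mu_{1k}-\mu_{0k}.
$$

The class $\mathcal P_d$ consists of the laws satisfying consistency, conditional exchangeability and, whenever $p_k>0$,

$$
\epsilon\le\pi_k\le1-\epsilon,\qquad |\mu_{ak}|\le\tfrac12,\qquad \operatorname{Var}(Y\mid A=a,X=k)\le1 .
$$

The target is $\tau=\sum_kp_k\tau_k$. For $\mathcal Q\subseteq\mathcal P_d$, let

$$
\mathsf R_n(\mathcal Q)=\inf_T\sup_{P\in\mathcal Q}E_P(T-\tau)^2,
$$

where $T$ ranges over estimators with values in $[-1,1]$.

This is the unrestricted class of CausalSmith [2026] at outcome scale $M=1$. Rescaling outcomes by $M$ multiplies all risks by $M^2$. Conditions on cells and sums over cells always refer to cells with $p_k>0$. The radius class $\mathcal P_{d,\sigma}$ adds the condition $\max_k|\tau_k-\tau|\le\sigma$. We call a law *binary* if $Y\in\{-1/2,1/2\}$.

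**Definition 2 (Restrictions).** The *type* of a cell is

$$
s=(\pi,\mu_0,\mu_1)\in\mathbb T=[\epsilon,1-\epsilon]\times[-\tfrac12,\tfrac12]^2 .
$$

Put

$$
t(s)=\mu_1-\mu_0,\qquad v(s)=\big(\pi,\ 1-\pi,\ \pi\mu_1,\ (1-\pi)\mu_0\big).
$$

A *restriction* is a nonempty set $S\subseteq\mathbb T$. The class $\mathcal P_d(S)$ consists of the laws in $\mathcal P_d$ whose cells all have types in $S$. The restriction is *linear* if some $\theta\in\mathbb R^4$ satisfies $t(s)=\theta\cdot v(s)$ for every $s\in S$.

Let $V=(A,\,1-A,\,AY,\,(1-A)Y)$. Then $v_k=E[V\mid X=k]$ is $v$ evaluated at the type of cell $k$, and $E[\|V\|^2\mid X]\le9/4$. Under a linear restriction, $\tau=E[\theta\cdot V]$. A known linear restriction therefore gives risk $O(1/n)$ for every $d$.

**Proposition 1 (Examples).**

(a) Let $f$ map a nondegenerate interval $I\subseteq[-\frac12,\frac12]$ into $[-\frac12,\frac12]$. The restriction $\{\mu_0\in I,\ \mu_1=f(\mu_0)\}$ is linear if and only if $f$ is affine with nonzero slope.

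(b) Let $f:[\epsilon,1-\epsilon]\to(-1,1)$. The restriction $\{t=f(\pi)\}$ is linear if and only if $f$ is affine.

For binary laws, write $r_{ak}=\mu_{ak}+1/2$ for the risks. By part (a), a specified risk difference in $(-1,1)$ or a specified positive risk ratio is linear. A specified odds ratio other than one is nonlinear, as is a nonzero probit shift.

**Definition 3 (Unknown linear restrictions).** In each of the following subclasses of $\mathcal P_d$, the coefficients are unknown and common to all cells.

| Class | Condition |
|---|---|
| $\mathcal B_{d,\sigma}$, for $0\le\sigma\le\frac12$ | $\tau_k=\alpha+\gamma\mu_{0k}$, with $\lvert\gamma\rvert\le\sigma$ |
| $\mathcal G_d$ | $\tau_k=\alpha+\gamma(\pi_k-\frac12)$, with $\lvert\gamma\rvert\le1$ |
| $\mathcal U_{d,L}$, for $L\ge5$ | $\tau_k=\theta\cdot v_k$, with $\lVert\theta\rVert\le L$ |
| $\mathrm{RD}_d$ | binary, $r_{1k}=r_{0k}+\alpha$ |
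| $\mathrm{RR}_d$ | binary, $r_{1k}=(1+\gamma)r_{0k}$, with $\lvert\gamma\rvert\le\frac12$ |

In every case $|\alpha|\le2$. For $\gamma\ne-1$, define $\theta(\alpha,\gamma)$ by

$$
\theta(\alpha,\gamma)\cdot V=\frac{\alpha+\gamma Y}{1+\gamma A}.
$$

Every type satisfies

$$
\theta(\alpha,\gamma)\cdot v(s)-t(s)=\Big(1-\pi+\frac{\pi}{1+\gamma}\Big)\{\alpha+\gamma\mu_0-t(s)\}.\tag{1}
$$

Also $\|\theta(\alpha,\gamma)\|\le5$ when $|\alpha|\le2$ and $|\gamma|\le1/2$. The classes are nested as follows:

$$
\mathcal P_{d,0}\subseteq\mathcal B_{d,\sigma}\subseteq\mathcal P_{d,\sigma},\qquad
\mathrm{RD}_d\cup\mathrm{RR}_d\subseteq\mathcal B_{d,1/2},\qquad
\mathcal B_{d,1/2}\cup\mathcal G_d\subseteq\mathcal U_{d,L}.
$$

Our benchmarks are

$$
u_{n,d}=\frac{d^2}{n^2\log^2(en)},\qquad
\rho_m=\frac{d^{2-2/m}(n\wedge d)^{1/m}}{n^2}\quad(m=3,4).
$$

We use three results of CausalSmith [2026, Theorem 1 and Lemmas 1 and 2]. They hold for all $n,d\ge1$ and $0\le\sigma\le2$.

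- **(F1)** $\mathsf R_n(\mathcal P_d)\le C(n^{-1}+\min\{1,u_{n,d}\})$.
- **(F2)** Their collision estimator $T_n^{\rm col}\in[-1,1]$ has risk at most $C(n^{-1}+\sigma^2+d/n^2)$ on $\mathcal P_{d,\sigma}$.
- **(F3)** $\mathsf R_n(\mathcal P_{d,0})\ge c(n^{-1}+\min\{1,d/n^2\})$.

## 4 Estimators and upper bounds

The estimators first fit a linear restriction. They then use it only in cells where a direct comparison is unavailable. The coefficients need not be identified, and no eigenvalue condition is imposed.

For $n<7$, return zero. Otherwise, form seven disjoint blocks of size $N=\lfloor n/7\rfloor$.

**Algorithm 1 (Completion at a given $\theta$).** Let $I_k$ indicate that block 6 contains both arms of cell $k$. Let $\hat\tau_k$ be the difference of the arm means in that block, set to zero if $I_k=0$. Return

$$
T(\theta)=\operatorname{clip}_{[-1,1]}\Big(\frac1N\sum_{i\in\text{block }7}\big\{I_{X_i}\hat\tau_{X_i}+(1-I_{X_i})\,\theta\cdot V_i\big\}\Big).
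$$

To fit the coefficients, assign each block $j=1,\dots,m$ one of three rules: *treated*, *control* or *either*. Let $J_k$ indicate that each of these blocks contains an observation from cell $k$ obeying its rule. On that event, let $O_k^{(j)}$ be the first such observation in block $j$, with corresponding values $Y_k^{(j)}$ and $V_k^{(j)}$. Terms with $J_k=0$ are omitted below.

**Algorithm 2 (Coefficient fits).**

1. *Quadruples.* Use the rules (treated, control, either, either) and set
$$
\widehat\Psi(\theta)=\sum_kJ_kV_k^{(4)}\big\{\theta\cdot V_k^{(3)}-Y_k^{(1)}+Y_k^{(2)}\big\}.
$$
Minimize $\|\widehat\Psi(\theta)\|$ over $\|\theta\|\le L$ and return $T(\hat\theta)$.

2. *Triples.* Use the rules (treated, control, control) and set
$$
\widehat\Psi(\alpha,\gamma)=\sum_kJ_k\,(1,Y_k^{(3)})\big\{\alpha+(1+\gamma)Y_k^{(2)}-Y_k^{(1)}\big\}.
$$
Let $\tilde\tau$ be the collision estimator computed on block 5. Minimize
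$$
\frac{\|\widehat\Psi(\alpha,\gamma)\|}{\sqrt{n\wedge d}}+\frac{|\alpha-\tilde\tau|}{\sigma}
$$
over $|\alpha|\le2$ and $|\gamma|\le\sigma$. Return $T(\theta(\hat\alpha,\hat\gamma))$.

3. *Pairs, for a risk ratio.* Use the rules (treated, control) and set
$$
\widehat\Psi(\gamma)=\sum_kJ_k\big\{(1+\gamma)(Y_k^{(2)}+\tfrac12)-(Y_k^{(1)}+\tfrac12)\big\}.
$$
Minimize $|\widehat\Psi(\gamma)|$ over $|\gamma|\le1/2$ and return $T(\theta(\hat\gamma/2,\hat\gamma))$.

Each fit is a convex problem in at most four variables. Ties are broken by least norm. For $\mathcal B_{d,\sigma}$, the *selector* uses $T_n^{\rm col}$ if

$$
\sigma^2\le\max\{n^{-1}+d/n^2,\ \sigma^{4/3}\rho_3\},
$$

and uses the triple estimator otherwise.

**Theorem 1 (Upper bounds).** For all $n,d\ge1$, the following hold.

(a) On $\mathcal U_{d,L}$, the quadruple estimator has risk at most $C_L(n^{-1}+\min\{1,\rho_4\})$, where $C_L$ depends only on $\epsilon$ and $L$.

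(b) On $\mathcal B_{d,\sigma}$, with $0\le\sigma\le1/2$, the selector has risk at most
$$
C\big(n^{-1}+\min\{1,d/n^2\}+\min\{\sigma^2,\sigma^{4/3}\rho_3\}\big).
$$

(c) On $\mathrm{RR}_d$, the pair estimator has risk at most $C(n^{-1}+\min\{1,d/n^2\})$.

## 5 Lower bounds

Both lower bounds remain valid when the classes are restricted to binary laws.

**Theorem 2 (Nonlinear restrictions).** If $S$ is not linear, there is $c_S>0$ such that, for all $n\ge1$ and $d\ge2$,

$$
\mathsf R_n(\mathcal P_d(S))\ge c_S\big(n^{-1}+\min\{1,u_{n,d}\}\big).
$$

The next theorem concerns two fully specified linear restrictions. Either one alone gives risk $O(1/n)$ for every $d$.

**Theorem 3 (Two linear restrictions).** Let $(m,\xi,\gamma_0)$ be either $(3,\mu_0,0)$ or $(4,\pi-\frac12,\frac14)$, and put

$$
S_{\alpha,\gamma}=\{s\in\mathbb T:t(s)=\alpha+\gamma\xi\}.
$$

There are $\delta_0\in(0,1/4]$ and $c>0$, depending only on $\epsilon$, with the following property. Let $0\le\alpha\le1/8$. Let $0<\delta\le\delta_0$ if $m=3$, and let $\delta=\delta_0$ if $m=4$. Then, for all $n,d\ge1$,

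$$
\mathsf R_n\big(\mathcal P_d(S_{\alpha,\gamma_0})\cup\mathcal P_d(S_{\alpha,\gamma_0+\delta})\big)+\frac1n
\ \ge\ c\min\{\delta^2,\ \delta^{2-2/m}\rho_m\}.
$$

For intuition, take $d=n$ and fix $\delta$. Half the cells have mass of order $1/n$ and a type on which the two restrictions agree. The others have mass of order $h/n$ and shift the target by order $h$. Their distribution is chosen so that all moments of order below $m$ agree under the two restrictions. They produce about $nh^m$ collisions of order $m$. The first group adds noise of order $\sqrt n$ to these counts, which hides the difference when $h$ is a small multiple of $n^{-1/(2m)}$.

## 6 Sharp rates and regimes

**Theorem 4 (Minimax rates).** For all $n,d\ge1$ and $0\le\sigma\le1/2$,

$$
\mathsf R_n(\mathcal B_{d,\sigma})\asymp\frac1n+\min\Big\{1,\frac d{n^2}\Big\}
+\min\Big\{\sigma^2,\frac{\sigma^{4/3}d^{4/3}(n\wedge d)^{1/3}}{n^2}\Big\}.
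$$

For every $L\ge5$, with constants also depending on $L$,

$$
\mathsf R_n(\mathcal G_d)\asymp\mathsf R_n(\mathcal U_{d,L})\asymp
\frac1n+\min\Big\{1,\frac{d^{3/2}(n\wedge d)^{1/4}}{n^2}\Big\}.
$$

For every nonlinear $S$ and all $d\ge2$, with constants also depending on $S$,

$$
\mathsf R_n(\mathcal P_d(S))\asymp\frac1n+\min\Big\{1,\frac{d^2}{n^2\log^2(en)}\Big\}.
$$

**Corollary 1 (The cost of an unknown scale).** For all $n,d\ge1$,

$$
\max\{\mathsf R_n(\mathrm{RD}_d),\ \mathsf R_n(\mathrm{RR}_d)\}\le C\Big(\frac1n+\frac d{n^2}\Big),
$$

whereas

$$
\mathsf R_n(\mathrm{RD}_d\cup\mathrm{RR}_d)\asymp\frac1n+\min\{1,\rho_3\}.
$$

**Corollary 2 (A gap between thresholds).** Fix restrictions $S_1,\dots,S_r$, let $\mathcal Q_d=\bigcup_j\mathcal P_d(S_j)$, and let $d=d_n$.

(a) If some $S_j$ is nonlinear, then $\mathsf R_n(\mathcal Q_d)\to0$ if and only if $d=o(n\log n)$.

(b) If every $S_j$ is linear, then $\mathsf R_n(\mathcal Q_d)\to0$ whenever $d=o(n^{7/6})$. For some list of two linear restrictions, this condition is also necessary.

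The table collects the resulting regimes. Its second row, and the unrestricted case of its last row, were previously known.

| Knowledge about cell effects | Risk is $O(1/n)$ exactly when | Risk vanishes exactly when |
|---|---|---|
| One specified linear restriction | always | always |
| Common unknown difference | $d=O(n)$ | $d=o(n^2)$ |
| Common difference or common ratio | $d=O(n^{3/5})$ | $d=o(n^{5/4})$ |
| Affine in the control mean, fixed $\sigma>0$ | $d=O(n^{3/5})$ | $d=o(n^{5/4})$ |
| Affine in the propensity, or $\mathcal U_{d,L}$ | $d=O(n^{4/7})$ | $d=o(n^{7/6})$ |
| Any nonlinear restriction, or none | $d=O(\sqrt n\log n)$ | $d=o(n\log n)$ |

## 7 Discussion and limitations

The quadratic range of the collision estimator depends on knowing the scale of homogeneity. Estimating a common effect parameter is also not enough in general. A common odds ratio can be estimated from sparse tables [Breslow, 1981]. Yet unless it equals one, even its exact value does not improve the minimax order for the average treatment effect.

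### 7.1 Future work

We have not determined the rates when a restriction holds only approximately. We have also not determined the sharp dependence on a shrinking slope in the propensity model. Theorem 3 uses cells of very different masses, so nearly uniform masses may give larger thresholds.

### 7.2 Limitations

Overlap is fixed, the coefficient bounds are known, and constants are not optimized. Restrictions act on one cell at a time and involve only propensities and means. Some bound on the slope in $\mathcal B_{d,\sigma}$ is necessary. At $\gamma=-1$ the treated mean is constant, and Proposition 1 shows that the restriction is nonlinear.

# Appendices

## A Proofs for upper bounds

All risks are at most 4, so we may assume $n\ge7$ and omit the caps at one. Put $x_k=\min\{1,Np_k\}$, so that $\sum_kx_k\le n\wedge d$.

For disjoint events of probabilities $p$ and $p'$,

$$
(1-p-p')^N\le(1-p)^N(1-p')^N.\tag{2}
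$$

Thus the indicators that a block misses the two events have nonpositive covariance. So do the indicators that it contains them.

**Lemma 1 (Completion).** Let $P\in\mathcal P_d$, $\|\theta\|\le L$ and $e_k=\theta\cdot v_k-\tau_k$. Then

$$
E\{T(\theta)-\tau\}^2\le C_L\Big\{\frac1n+\frac1{n^2}\Big(\sum_kx_k|e_k|\Big)^2\Big\}.
$$

*Proof.* Clipping cannot increase the error, so consider the unclipped average. Since $E[I_k\hat\tau_k^2]\le3$, its expected conditional variance given block 6 is at most $(3+9L^2/4)/N$. Its conditional bias is

$$
\sum_kp_kI_k(\hat\tau_k-\tau_k)+\sum_kp_k(1-I_k)e_k .
$$

Let $N_{ak}$ be the arm–cell counts in block 6. Given the cells and treatments in that block, the terms of the first sum are independent and centered. A binomial $(N,p)$ variable $B$ satisfies

$$
E[\mathbf 1\{B>0\}/B]\le E[2/(B+1)]\le2/(Np).
$$

Hence the first sum has second moment at most $\sum_k4p_k^2/(\epsilon Np_k)=4/(\epsilon N)$.

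For the second sum, put $U_{ak}=\mathbf 1\{N_{ak}=0\}$. Then $1-I_k\le U_{0k}+U_{1k}$ and

$$
p_kEU_{ak}\le p_ke^{-\epsilon Np_k}\le\frac{x_k}{\epsilon N}.
$$

For each arm, (2) gives

$$
E\Big(\sum_kp_k|e_k|U_{ak}\Big)^2\le\Big(\sum_k\frac{x_k|e_k|}{\epsilon N}\Big)^2+\frac{\max_ke_k^2}{\epsilon N}.
$$

Finally, $|e_k|\le1+3L/2$. ∎

**Lemma 2 (Collision sums).** For any choice of $m$ rules, $q_k=EJ_k$ satisfies

$$
(\epsilon x_k/2)^m\le q_k\le x_k^m .
$$

Given all the $J_k$, the selected observations are independent, each with the law of $O$ conditional on its cell and rule. For real square-integrable $f_k=f(O_k^{(1)},\dots,O_k^{(m)})$,

$$
\operatorname{Var}\Big(\sum_kJ_kf_k\Big)\le2\sum_kq_kE[f_k^2\mid J_k=1].
$$

*Proof.* An observation lies in cell $k$ and obeys a given rule with probability between $\epsilon p_k$ and $p_k$. A block therefore contains such an observation with probability between $\epsilon x_k/2$ and $x_k$. Independence of the blocks gives the bounds on $q_k$.

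For the conditional law, condition on the cell of every observation and on whether it obeys its block's rule. This determines the selected indices, which are distinct.

By (2) and independence of the blocks, the $J_k$ have pairwise nonpositive covariances. Split $\bar f_k=E[f_k\mid J_k=1]$ into positive and negative parts to obtain

$$
\operatorname{Var}\Big(\sum_kJ_k\bar f_k\Big)\le2\sum_kq_k\bar f_k^2.
$$

The expected conditional variance is $\sum_kq_k\operatorname{Var}(f_k\mid J_k=1)$. Adding the two proves the claim. ∎

**Proof of Theorem 1.** In each case let $\Psi=E\widehat\Psi$, and let $W$ be the supremum of $\|\widehat\Psi-\Psi\|$ over the parameter set. Stars denote a choice of true coefficients.

The map $\widehat\Psi$ is affine. Its coefficients are collision sums built from products of independent factors with bounded second moments. Lemma 2 therefore gives

$$
EW^2\le C(n\wedge d),\tag{3}
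$$

with $C$ depending on $L$ in part (a). The fitted coefficients are independent of blocks 6 and 7, so Lemma 1 applies conditionally on them.

*(a)* By Lemma 2,

$$
\Psi(\theta)=\sum_kq_kv_k\{(\theta-\theta^*)\cdot v_k\}.
$$

Since $\Psi(\theta^*)=0$, minimization gives $\|\Psi(\hat\theta)\|\le2W$. With $e_k=(\hat\theta-\theta^*)\cdot v_k$,

$$
\sum_kq_ke_k^2=(\hat\theta-\theta^*)\cdot\Psi(\hat\theta)\le4LW.
$$

The $e_k$ are bounded and $x_k^4\le Cq_k$. By Hölder's inequality,

$$
\sum_kx_k|e_k|\le d^{3/4}\Big(\sum_kx_k^4e_k^4\Big)^{1/4}\le C_Ld^{3/4}W^{1/4}.
$$

By (3), the expected square is at most $C_Ld^{3/2}(n\wedge d)^{1/4}$. Lemma 1 proves (a).

*(b)* When the selector uses $T_n^{\rm col}$, the claim follows from (F2). Otherwise $\sigma^2>n^{-1}+d/n^2$ and $\sigma^2>\sigma^{4/3}\rho_3$. Put

$$
Z=1+\frac W{\sqrt{n\wedge d}}+\frac{|\alpha^*-\tilde\tau|}\sigma .
$$

Since $|\alpha^*-\tau|\le\sigma/2$, (F2) and (3) give $EZ^2\le C$. Here

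$$
\Psi(\alpha,\gamma)=\sum_kq_k(1,\mu_{0k})(\alpha+\gamma\mu_{0k}-\tau_k).
$$

The objective at $(\alpha^*,\gamma^*)$ is at most $Z$, and hence so is its minimum. Consequently

$$
|\hat\alpha-\alpha^*|+|\hat\gamma-\gamma^*|\le4\sigma Z,\qquad
\|\Psi(\hat\alpha,\hat\gamma)\|\le2Z\sqrt{n\wedge d}.
$$

Let $\ell_k=\hat\alpha+\hat\gamma\mu_{0k}-\tau_k$. Then $|\ell_k|\le4\sigma Z$ and

$$
\sum_kq_k\ell_k^2=(\hat\alpha-\alpha^*,\hat\gamma-\gamma^*)\cdot\Psi(\hat\alpha,\hat\gamma)\le8\sigma Z^2\sqrt{n\wedge d}.
$$

Identity (1) gives $|e_k|\le2|\ell_k|$. Since $x_k^3\le Cq_k$,

$$
\sum_kx_k|e_k|\le2d^{2/3}\Big(\sum_kx_k^3|\ell_k|^3\Big)^{1/3}\le C\sigma^{2/3}d^{2/3}(n\wedge d)^{1/6}Z .
$$

Lemma 1 bounds the risk by $C(n^{-1}+\sigma^{4/3}\rho_3)$.

*(c)* Put $G=\sum_kq_kr_{0k}$. Then $\Psi(\gamma)=(\gamma-\gamma^*)G$, and (1) gives $|e_k|\le2|\hat\gamma-\gamma^*|r_{0k}$. If $G=0$, all the $e_k$ vanish.

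Suppose $G>0$. The variables $Y+1/2$ are Bernoulli and $r_{1k}\le3r_{0k}/2$, so Lemma 2 gives $EW^2\le CG$. Minimization gives $|\hat\gamma-\gamma^*|\le2W/G$. By Cauchy–Schwarz, $\sum_kx_kr_{0k}\le C\sqrt{dG}$. Therefore

$$
E\Big(\sum_kx_k|e_k|\Big)^2\le Cd,
$$

and Lemma 1 applies. ∎

## B Proofs for lower bounds

All laws in this appendix are binary. Potential outcomes are drawn independently of $A$ given $X$. Any cell masses and types then define a law in $\mathcal P_d$.

We first record two parametric bounds.

- Suppose $t$ is nonconstant on $S$ and $d\ge2$. Take two cells with different effects and give the first mass $1/2$ or $1/2+1/(4\sqrt n)$. The one-observation $\chi^2$ divergence is $1/(4n)$. Le Cam's inequality gives $\mathsf R_n(\mathcal P_d(S))\ge c_S/n$.
- Take one cell with $\pi=1/2$, $\mu_0=0$ and $\mu_1\in\{0,1/(4\sqrt n)\}$. The same argument gives $\mathsf R_n(\mathrm{RD}_d)\ge c/n$.

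For an intensity $\lambda\ge0$ and a type $s$, let $y\in\mathbb R_+^4$ be $\lambda$ times the probabilities of the four values of $(A,Y)$. Then $y$ is an invertible linear function of $z=\lambda v(s)$, and its coordinates sum to $\lambda$.

For a finitely supported law $\nu$ of $(\lambda,s)$, let $\mathbb M_\nu$ be the mixture law of four independent Poisson counts with mean vector $y$. In multi-index notation,

$$
\mathbb M_\nu(\beta)=\sum_{j\ge0}\frac{(-1)^j}{j!\,\beta!}E_\nu[\lambda^jy^\beta],\qquad \beta\in\mathbb N_0^4 .\tag{4}
$$

**Lemma 3 (Reduction to one cell).** Let $S_0$ and $S_1$ contain a common type $s_*$, and put $g=t-t(s_*)$. Let $\nu_i$ be a finitely supported law on $[0,\infty)\times S_i$, and let $1\le D\le d-1$ be an integer. Set $\Delta_i=DE_{\nu_i}[\lambda g]$ and $\Delta=|\Delta_1-\Delta_0|$. Suppose that $\Delta>0$ and that

1. $E_{\nu_0}\lambda=E_{\nu_1}\lambda\le16n/D$;
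2. $\mathrm{TV}(\mathbb M_{\nu_0}^{\otimes D},\mathbb M_{\nu_1}^{\otimes D})\le1/8$;
3. $DE_{\nu_i}[\lambda^2\{g^2+(\Delta_i/n)^2\}]\le2^{-10}\Delta^2$ for $i=0,1$.

Then $\mathsf R_n(\mathcal P_d(S_0)\cup\mathcal P_d(S_1))\ge c\Delta^2/n^2$ for an absolute constant $c$.

*Proof.* Under hypothesis $i$, draw $D$ cells independently from $\nu_i$. Add one cell of intensity $16n$ and type $s_*$. Divide the intensities by their sum $\Lambda$ to obtain a law $P\in\mathcal P_d(S_i)$.

The mean $\bar\Lambda=E\Lambda$ is common to both hypotheses and lies in $[16n,32n]$. In particular, $\Lambda\ge\bar\Lambda/2$. We have

$$
\tau-t(s_*)-\frac{\Delta_i}{\bar\Lambda}=\frac1\Lambda\Big\{\sum_{k\le D}\lambda_kg(s_k)-\frac{\Lambda\Delta_i}{\bar\Lambda}\Big\}.
$$

The expression in braces has mean zero. By condition 3, its variance is at most $2^{-9}\Delta^2$. Thus, with probability at least $7/8$, the target lies within $\Delta/(4\bar\Lambda)$ of the center $t(s_*)+\Delta_i/\bar\Lambda$. The two centers are $\Delta/\bar\Lambda$ apart.

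Now observe the Poisson counts of all cells. Given $P$ and $\Lambda$, a random ordering of these observations is an i.i.d. sample from $P$ of independent Poisson$(\Lambda)$ length. The length is below $n$ with probability at most $\Lambda/(\Lambda-n)^2\le1/8$; in that case decide arbitrarily. Otherwise, apply an estimator with worst-case risk $R$ to the first $n$ observations and choose the nearer center.

By Markov's inequality, each error probability is at most $1/4+16\bar\Lambda^2R/\Delta^2$. The added cell has the same law under both hypotheses, so condition 2 forces the two errors to sum to at least $7/8$. Rearranging proves the lemma. ∎

**Proof of Theorem 2.** Since $S$ is not linear, the vector $(0,0,0,0,1)$ lies in the span of $\{(v(s),t(s)):s\in S\}$. Otherwise, a linear functional vanishing on that span and not on this vector would express $t$ as $\theta\cdot v$. Hence there are finitely many distinct $s_j\in S$ and reals $\kappa_j$ such that

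$$
\sum_j\kappa_jv(s_j)=0,\qquad \sum_j|\kappa_j|=1,\qquad \eta:=\sum_j\kappa_jt(s_j)>0 .
$$

The first two coordinates of $v$ sum to one, so $\sum_j\kappa_j=0$. The normalized positive and negative parts of $\kappa$ give binary laws with the same distribution of $(A,Y)$ and different targets. This verifies the identification statement in the introduction.

Put

$$
K=\lceil10\log(en)\rceil,\qquad h=\frac1{12K},\qquad D=\min\{d-1,nK\}.
$$

Let $\lambda_0,\dots,\lambda_K$ be the extreme points of the Chebyshev polynomial $\mathsf T_K$, mapped affinely to $[h,K^2h]$. Let $b_0,\dots,b_K$ be the Lagrange weights satisfying $\sum_lb_lf(\lambda_l)=f(0)$ for all polynomials of degree at most $K$.

The weights alternate in sign because zero lies outside the interval. Applying the identity to the mapped Chebyshev polynomial gives

$$
\sum_l|b_l|=\mathsf T_K\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^K\le9 .
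$$

Let $\zeta$ be the signed measure with mass $hb_l\kappa_j/(9\lambda_l)$ at $(\lambda_l,s_j)$. It has total mass zero and total variation norm at most one. Complete its positive and negative parts to probability laws $\nu_1$ and $\nu_0$ by adding the same atom at $(0,s_1)$. Take $S_0=S_1=S$ and $s_*=s_1$ in Lemma 3.

If $f$ is a homogeneous polynomial of degree $r$ in $z$, then

$$
\int f\,d\zeta=\frac h9\Big(\sum_lb_l\lambda_l^{r-1}\Big)\Big(\sum_j\kappa_jf(v(s_j))\Big).
$$

The last factor vanishes for $r\le1$, and the middle factor vanishes for $2\le r\le K+1$. The terms of total degree $r$ in (4), summed in absolute value over $\beta$ and $j$, have integrand $(2\lambda)^r/r!$. Since $\lambda\le K/12$,

$$
\|\mathbb M_{\nu_1}-\mathbb M_{\nu_0}\|_1\le\sum_{r>K}\frac{(K/6)^r}{r!}\le\sum_{r>K}(e/6)^r\le2^{-K}.
$$

Condition 2 follows from $D2^{-K}\le n2^{-K/2}\le1/8$. Condition 1 holds because the means of $\lambda$ agree and are at most $h$.

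Next, $\Delta=Dh\eta/9$. We also have $|g|\le2$, $|\Delta_i|\le2Dh\le n$ and $E_{\nu_i}\lambda^2\le K^2h^2$. Thus condition 3 holds whenever $D\ge C_SK^2$, and Lemma 3 gives

$$
\mathsf R_n(\mathcal P_d(S))\ge c_S\frac{D^2}{n^2K^2}.
$$

If $D<C_SK^2$, then $D^2/(nK)^2\le C_S^2K^2/n^2=O(1/n)$, and the parametric bound gives the same inequality. That bound applies because a restriction with constant $t$ is linear.

Finally, $D^2/(nK)^2\asymp\min\{1,u_{n,d}\}$. Combining this with the parametric bound proves the theorem. ∎

For the remainder of this appendix, fix $(m,\xi,\gamma_0)$ as in Theorem 3. Let

$$
\Omega=[1,2]\times[\epsilon,1-\epsilon]\times[-\tfrac18,\tfrac18].
$$

For $\omega=(\lambda,\pi,\mu_0)\in\Omega$, put $z_\gamma(\omega)=\lambda v(\pi,\mu_0,\mu_0+\gamma\xi)$.

**Lemma 4 (Matching across restrictions).** There are a finite set $\Omega_0\subset\Omega$, a number $\delta_0\in(0,1/4]$, and probability vectors $w_\delta$ on $\Omega_0$, for $0\le\delta\le\delta_0$, with the following properties. Writing $\gamma=\gamma_0+\delta$,

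(a) $\|w_\delta-w_0\|_1\le C\delta$;

(b) $E_{w_\delta}f(z_\gamma)=E_{w_0}f(z_{\gamma_0})$ for every polynomial $f$ of degree less than $m$;

(c) $\gamma E_{w_\delta}[\lambda\xi]-\gamma_0E_{w_0}[\lambda\xi]\ge c\delta$.

*Proof.* **Step 1: there is only one polynomial relation of degree below $m$.** Write $z=(z_1,z_2,z_3,z_4)$ and define $F_\gamma=F-\gamma H$, where

$$
\begin{array}{lll}
m=3:&F=z_2z_3-z_1z_4,&H=z_1z_4,\\[2pt]
m=4:&F=(z_1+z_2)(z_2z_3-z_1z_4),&H=z_1z_2(z_1-z_2)/2 .
\end{array}
$$

At $z=\lambda v(s)$,

$$
F=\lambda^{m-1}\pi(1-\pi)t(s),\qquad H=\lambda^{m-1}\pi(1-\pi)\xi .
$$

Thus $F_\gamma$ has degree $m-1$ and vanishes on $z_\gamma(\Omega)$.

As a polynomial in $z_3$, $F_{\gamma_0}$ has degree one and coprime coefficients. This is immediate for $m=3$. For $m=4$, the leading coefficient is $z_2(z_1+z_2)$. The constant coefficient equals $-z_1^2z_4$ at $z_2=0$ and $\gamma_0z_1^3$ at $z_2=-z_1$, so neither factor divides it.

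On $z_{\gamma_0}(\Omega)$, the coordinates $(z_1,z_2,z_4)$ fill a set with nonempty interior, and $z_3$ is the root of $F_{\gamma_0}$. Any polynomial vanishing there is therefore divisible by $F_{\gamma_0}$ in $\mathbb R(z_1,z_2,z_4)[z_3]$. By Gauss's lemma, it is divisible in $\mathbb R[z]$. If its degree is below $m$, it is a constant multiple of $F_{\gamma_0}$.

**Step 2: the base law.** Choose a basis $F_{\gamma_0},f_1,\dots,f_r$ of the polynomials of degree below $m$, with $f_1=1$. By Step 1, the functions $f_j\circ z_{\gamma_0}$ are linearly independent on $\Omega$. They are therefore independent on some finite subset $\Omega_0$.

Consider the reflection $\mu_0\mapsto-\mu_0$ if $m=3$, or $\pi\mapsto1-\pi$ if $m=4$. It reverses $\xi$ and preserves $\lambda$ and $\pi(1-\pi)$. Choose $\omega'$ with $\lambda=1$ and $\xi>0$. Let $\omega''$ be its reflection, with $\lambda$ changed to 2. Enlarge $\Omega_0$ so that it contains these two points and is invariant under reflection.

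Give every point weight one. Add weight $2^{m-1}$ at $\omega'$ and weight one at $\omega''$, and normalize to obtain $w_0$. The uniform part contributes zero to the means of both $H$ and $\lambda\xi$. Since $2^{m-1}>2$, the added weights give

$$
E_{w_0}H(z_{\gamma_0})=0,\qquad E_{w_0}[\lambda\xi]>0.\tag{5}
$$

**Step 3: perturbation.** The matrix $\Phi_\gamma=(f_j(z_\gamma(\omega)))_{j\le r,\ \omega\in\Omega_0}$ is polynomial in $\gamma$ and has full row rank at $\gamma_0$. For small $\delta$, set

$$
w_\delta=w_0+\Phi_\gamma^\top(\Phi_\gamma\Phi_\gamma^\top)^{-1}(\Phi_{\gamma_0}-\Phi_\gamma)w_0 .
$$

Then (a) holds and $\Phi_\gamma w_\delta=\Phi_{\gamma_0}w_0$. The entries of $w_\delta$ are positive for small $\delta$, and they sum to one because $f_1=1$.

This proves (b) for $f_1,\dots,f_r$. It also holds for $f=F_\gamma$: the left side is zero, and the right side is $-\delta E_{w_0}H(z_{\gamma_0})=0$ by (5). For small $\delta$, the polynomials $F_\gamma,f_1,\dots,f_r$ still form a basis. Hence (b) holds in full.

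If $m=3$, the difference in (c) is $\delta E_{w_\delta}[\lambda\xi]$. It is at least $c\delta$ for small $\delta$, by (a) and (5). If $m=4$, then $\lambda\xi=(z_1-z_2)/2$ has the same mean under both laws, by (b). The difference is then $\delta E_{w_0}[\lambda\xi]$. ∎

**Proof of Theorem 3.** We may assume that $n\wedge d$ exceeds a constant depending on $\epsilon$. Otherwise, the claimed minimum is at most $C/n$.

**Step 1: the priors.** Put $D=d-1$, $D_*=n\wedge D$, and

$$
h=c_0\min\Big\{1,\ \frac nD,\ \Big(\frac{\sqrt{D_*}}{\delta D}\Big)^{1/m}\Big\},
$$

where $c_0\in(0,1]$ will be chosen small. The type $s_*=(1/2,0,\alpha)$ belongs to both restrictions. It gives each value of $(A,Y)$ probability at least $1/8$.

For $i=0,1$, define $\nu_i$ as follows. With probability $D_*/(2D)$, use intensity one and type $s_*$. Otherwise, draw $(\lambda,\pi,\mu_0)$ from $w_{i\delta}$ and use intensity $h\lambda$ and type

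$$
\big(\pi,\ \mu_0,\ \mu_0+\alpha+(\gamma_0+i\delta)\xi\big).
$$

The last coordinate has absolute value at most $1/8+1/8+1/4$. The type therefore lies in $S_{\alpha,\gamma_0+i\delta}$.

**Step 2: indistinguishability.** Consider the second mixture component before multiplication by $h$. Adding $\alpha$ replaces $z_3$ by $z_3+\alpha z_1$, a linear map common to both hypotheses. By Lemma 4(b), all monomials in $y$ of degree below $m$ have equal means under the two hypotheses.

The coordinates of $y$ lie in $[0,2]$, and each moves by at most $\delta$ when the slope moves by $\delta$. By Lemma 4(a), the means of a monomial of degree $r$ differ by at most

$$
C\delta2^r+r2^{r-1}\delta\le C\delta4^r .
$$

Scaling by $h\le1$ multiplies each nonzero difference by at most $h^m$. The integrand $\lambda^jy^\beta$ in (4) is a sum of $4^j$ monomials of degree $j+|\beta|$. Summing over $j$ gives

$$
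|\mathbb M_{\nu_1}(\beta)-\mathbb M_{\nu_0}(\beta)|\le C\delta h^m\frac{4^{|\beta|}}{\beta!}.
$$

The first mixture component gives

$$
\mathbb M_{\nu_0}(\beta)\ge\frac{D_*}{2eD}\,\frac{8^{-|\beta|}}{\beta!}.
$$

Since $\sum_\beta128^{|\beta|}/\beta!$ is finite,

$$
D\,\chi^2(\mathbb M_{\nu_1}\,\|\,\mathbb M_{\nu_0})\le C\frac{\delta^2h^{2m}D^2}{D_*}\le Cc_0^{2m}.
$$

Tensorization gives condition 2 of Lemma 3 when $c_0$ is small enough.

**Step 3: separation.** The mean intensities agree by Lemma 4(b). Moreover,

$$
DE_{\nu_i}\lambda\le D_*/2+2hD\le3n,
$$

so condition 1 holds. Lemma 4(c) gives $\Delta\ge c\delta hD$.

On the first mixture component, $g=0$. On the second, $|g|\le C\delta$; for $m=4$ this uses $\delta=\delta_0$. Hence $|\Delta_i|\le C\delta hD$. Using $h^2D\le n$, the left side of condition 3 is at most

$$
C\delta^2h^2D+C\Big(\frac{\delta hD}n\Big)^2(D_*+h^2D)
\le C(\delta hD)^2\Big(\frac1D+\frac1n\Big).
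$$

Condition 3 therefore holds when $n\wedge d$ is large enough. Lemma 3 bounds the risk below by

$$
c\min\Big\{\frac{\delta^2D^2}{n^2},\ \delta^2,\ \frac{\delta^{2-2/m}D^{2-2/m}D_*^{1/m}}{n^2}\Big\}.
$$

Since $D\asymp d$, this proves the theorem unless the first entry is strictly smallest. In that case $D<n$ and $\delta^2D<1$. The third entry then equals $(\delta^2D)^{1-1/m}D/n^2$, which is at most $1/n$. The additive term $1/n$ in the statement covers this case. ∎

## C Proofs of the main results

**Proof of Proposition 1.** In (a), linearity means

$$
f(\mu)-\mu=\pi\{\theta_1+\theta_3f(\mu)\}+(1-\pi)(\theta_2+\theta_4\mu)
$$

for all $\pi\in[\epsilon,1-\epsilon]$ and $\mu\in I$. Comparing coefficients in $\pi$ gives

$$
f(\mu)-\mu=\theta_2+\theta_4\mu=\theta_1+\theta_3f(\mu).
$$

Thus $f$ is affine. It is nonconstant because $(1-\theta_3)f(\mu)=\mu+\theta_1$. The converse follows from (1).

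In (b), $\mu_0$ ranges over a nondegenerate interval for each $\pi$. Its coefficient in $\theta\cdot v$ is $\pi\theta_3+(1-\pi)\theta_4$, which must vanish for every $\pi$. Hence $\theta_3=\theta_4=0$ and $f(\pi)=\theta_1\pi+\theta_2(1-\pi)$. The converse is immediate. ∎

**Proof of Theorem 4.** The upper bounds are Theorem 1(a), Theorem 1(b) and (F1).

For $\mathcal B_{d,\sigma}$, (F3) supplies the first two terms of the lower bound. If $\sigma>0$, apply Theorem 3 with $m=3$, $\alpha=0$ and $\delta=\min\{\sigma,\delta_0\}\asymp\sigma$. Both resulting classes lie in $\mathcal B_{d,\sigma}$. This supplies the third term, with the additive $1/n$ absorbed by (F3).

The class $\mathcal G_d$ contains $\mathcal P_{d,0}$ and both classes in Theorem 3 for $m=4$. Its risk is therefore at least $c(n^{-1}+\min\{1,\rho_4\})$. The same bound holds for the larger class $\mathcal U_{d,L}$.

The lower bound for a nonlinear restriction is Theorem 2. ∎

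**Proof of Corollary 1.** The separate upper bounds are (F2) and Theorem 1(c). The upper bound for the union follows from Theorem 1(b) with $\sigma=1/2$, since $d/n^2\le\rho_3$.

For the lower bound, apply Theorem 3 with $m=3$, $\delta=\delta_0$ and $\alpha=\delta_0/2$. The first restriction is $r_1=r_0+\delta_0/2$, and the second is $r_1=(1+\delta_0)r_0$. The laws used in that theorem are binary, so they lie in $\mathrm{RD}_d$ and $\mathrm{RR}_d$, respectively. Combining this with $\mathsf R_n(\mathrm{RD}_d)\ge c/n$ proves the claim. ∎

**Proof of Corollary 2.** Part (a) follows from Theorem 2 and (F1). In part (b), the list is finite, so $\mathcal Q_d\subseteq\mathcal U_{d,L}$ for some fixed $L$. Theorem 1(a) applies, and $\rho_4\to0$ exactly when $d=o(n^{7/6})$. The pair in Theorem 3 with $m=4$ proves necessity. ∎

## References

J. D. Angrist and A. B. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13(2), 1995.

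N. Breslow. Odds ratio estimators when the data are sparse. *Biometrika*, 68(1), 1981.

T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics*, 32(2), 2004.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018. arXiv:1711.11560.

CausalSmith. A minimax bracket for average treatment effect estimation with discrete adjustment and bounded heterogeneity. Manuscript, August 27, 2026.

B. Colnet, J. Josse, G. Varoquaux, and E. Scornet. Risk ratio, odds ratio, risk difference... Which causal measure is easier to generalize? arXiv:2303.16008, 2023.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

S. Greenland and J. M. Robins. Estimation of a common effect parameter from sparse follow-up data. *Biometrics*, 41(1), 1985.

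S. Kwon and L. Sun. Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454, 2025.

M. W. McIntosh. The population risk as an explanatory variable in research synthesis of clinical trials. *Statistics in Medicine*, 15, 1996.

C. Poole, I. Shrier, and T. J. VanderWeele. Is the risk difference really a more heterogeneous measure? *Epidemiology*, 26(5), 2015.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2), 2019.

Y. Xie, J. E. Brand, and B. Jann. Estimating heterogeneous treatment effects with observational data. *Sociological Methodology*, 42, 2012.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
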